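# Sparse unimodular transformations for the convexification of non-convex mixed integer quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider rational mixed integer quadratic programs in which the continuous part of the Hessian is positive definite and its Schur complement is indefinite, with rank $r$ and $p$ positive eigenvalues. A polynomial time algorithm is given for a unimodular transformation under which $r$ integer variables have positive diagonal coefficients, the others appear linearly, and the Schur complement has bandwidth at most $\lceil r/p\rceil-1$. No congruence giving a nonnegative diagonal achieves a smaller bandwidth. The number of bilinear terms is at most $r^2/(2p)+p$ and is within $p-1$ of the minimum on every instance. When the Schur complement is nonsingular, an exact formula for this minimum is also obtained.

**Keywords** Mixed integer programming · Quadratic programming · Unimodular transformation · Lattice reduction · Turán's theorem

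## 1 Introduction

In this paper we determine how sparse the integer part of a non-convex mixed integer quadratic program (MIQP) can be made by a transformation that gives it a positive diagonal. The question comes from Newby and Ali [1]. When the continuous part of the Hessian is positive definite, they decouple the continuous and integer variables, so that the integer part is described by a Schur complement $\Lambda$ of order $n_d$. Their Theorem 3.1 gives a unimodular $U$ for which $U^T\Lambda U$ has a positive diagonal, provided that, after reordering, two leading principal submatrices of $\Lambda$ are not negative semidefinite. The remaining non-convex terms are products of integer variables, and each is removed by the scheme of Pörn et al. [2] at the cost of new variables and constraints. The theorem gives no control over these products, and all $\binom{n_d}{2}$ of them may occur.

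Convex reformulations based on semidefinite programming are developed in Billionnet et al. [3] and in Newby and Ali [4]. In Del Pia [5] a rational form is diagonalised in polynomial time, but by a transformation that need not preserve the integer lattice. Recent algorithms for indefinite MIQPs can be found in [6, 7]. In the arithmetic theory of quadratic forms, a positive diagonal and sparsity have each been obtained separately. Chalk [8] shows that every nonsingular indefinite form has a lattice basis on which it takes small positive values. Every integer symmetric matrix is also unimodularly congruent to a tridiagonal matrix, with no control of the signs on the diagonal; see Newman [9]. To the best of our knowledge the two requirements have not been studied together.

The two requirements conflict, and we show that the conflict is governed by Turán's theorem. Let $\Lambda$ be rational and indefinite, with rank $r$ and $p$ positive eigenvalues, and let $t(r,p)$ be the number of edges in $p$ disjoint cliques of nearly equal size on $r$ vertices. We compute in polynomial time a unimodular $U$ with $U^T\Lambda U=T\oplus0$, where $T$ has order $r$, a positive diagonal, at most $t(r,p)+p-1$ bilinear terms and bandwidth at most $\lceil r/p\rceil-1$. Conversely, every congruence giving a nonnegative diagonal leaves at least $t(r,p)$ terms and at least this bandwidth. For example, if at least half of the nonzero eigenvalues are positive, then $T$ is tridiagonal and at most $r-1$ products remain.

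Our reduction step follows the LLL algorithm [10] and its indefinite versions in Ivanyos and Szántó [11], Simon [12] and Joux [13]. The idea that indefiniteness permits better reduction is central to [13]. The existence of small values of a prescribed sign on a shifted lattice goes back to Blaney [14]. We prove the algorithmic forms of these ideas that we need.

Section 2 recalls the transformation and fixes notation. Section 3 constructs tridiagonal bases with prescribed signs, and Sect. 4 derives the main theorem from them. Optimality is treated in Sect. 5, and Sect. 6 concludes.

## 2 The linear transformation

Let $P$ be a polytope and consider the problem

$$\min\ \tfrac12x^THx+g^Tx\quad\text{s.t.}\quad x\in P,\quad x=[x_c^T,x_d^T]^T\in\mathbb R^{n_c}\times\mathbb Z^{n_d},\tag{1}$$

where $H$ is symmetric and indefinite, with blocks $H_{cc},H_{cd},H_{dd}$, and $H_{cc}$ is positive definite. Following [1], we put $x=Vy$ with

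$$V=\begin{bmatrix}U_{cc}&-H_{cc}^{-1}H_{cd}U\\0&U\end{bmatrix},$$

where $U$ is unimodular and $U_{cc}$ is invertible with $\Theta_{cc}=U_{cc}^TH_{cc}U_{cc}$ diagonal. This substitution preserves $\mathbb R^{n_c}\times\mathbb Z^{n_d}$, and

$$x^THx=y_c^T\Theta_{cc}y_c+y_d^TU^T\Lambda Uy_d,\qquad \Lambda=H_{dd}-H_{cd}^TH_{cc}^{-1}H_{cd}.$$

Let $\Lambda$ have $p$ positive and $q$ negative eigenvalues, and put $r=p+q$. Since $H$ is indefinite, $q\ge1$.

A positive diagonal is attainable exactly when $p\ge1$. Necessity is clear. For sufficiency, take a primitive integer vector $v$ with $v^T\Lambda v>0$, complete it to a basis, and add large multiples of $v$ to the other basis vectors. The hypothesis of [1, Theorem 3.1] implies $p\geq 1$, and we assume only the latter.

We also assume that $H$ is rational. Some arithmetic assumption is needed: if the entries of $\Lambda$ on and above the diagonal are linearly independent over $\mathbb Q$, then $U^T\Lambda U$ has no zero entry for any unimodular $U$.

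The *graph* of a symmetric matrix $T$ has an edge $ij$ whenever $i\ne j$ and $T_{ij}\neq0$. Its edges correspond to the bilinear terms. The *bandwidth* of $T$ is the largest $|i-j|$ with $T_{ij}\ne0$. Define

$$t(r,p)=\min\Big\{\sum_{i=1}^p\binom{n_i}2:\ n_i\in\mathbb Z_{\geq0},\ \sum_{i=1}^p n_i=r\Big\},\qquad \tau(r,p)=t(r,p)+p-1 .$$

The minimum is attained when the $n_i$ differ by at most one, and $\tau(r,p)\le r^2/(2p)+p$.

Running times are measured in the bit model. We use three standard polynomial time procedures:

- diagonalisation of a rational symmetric matrix by rational congruence [5];
- the Hermite normal form, which gives integer kernels, solutions of linear Diophantine systems and lattice bases adapted to a chain of rational subspaces [15];
- Lagrange–Gauss reduction, which gives, for a positive definite rational binary form of determinant $\rho^2$, a basis of $\mathbb Z^2$ whose first vector has value at most $2\rho/\sqrt3$.

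## 3 Tridiagonal bases with prescribed signs

A *lattice* here is a free abelian group of finite rank with a nondegenerate integer valued symmetric bilinear form $\langle\cdot,\cdot\rangle$, specified by a Gram matrix. We write $Q(v)=\langle v,v\rangle$. A subgroup is *primitive* if the quotient by it is torsion free.

A basis $z_1,\dots,z_m$ is *regular* if the leading principal minors of its Gram matrix are nonzero. It then has Gram–Schmidt vectors $z_i^*$ and *pivots* $\delta_i=Q(z_i^*)$, which are the ratios of consecutive leading minors. By subtracting integer multiples of earlier vectors we can *size-reduce* the basis, so that $z_i=z_i^*+\sum_{j<i}\mu_{ij}z_j^*$ with $|\mu_{ij}|\le\frac12$. The pivots are unchanged, and the Gram matrix then has entries of absolute value at most $m\max_i|\delta_i|$.

We first treat binary forms.

**Lemma 3.1** *Let $f$ be a rational binary quadratic form whose matrix has determinant $-\rho^2$, where $\rho>0$, and let $\sigma=\pm1$. A primitive $v\in\mathbb Z^2$ with $\rho\le\sigma f(v)\le2^7\rho$ can be found in polynomial time.*

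*Proof* Write $f=\alpha_1X^2+\alpha_2Y^2$ with rational linear forms $X,Y$. The form $|\alpha_1|X^2+|\alpha_2|Y^2$ has determinant $\rho^2$ and dominates $|f|$. Reducing it gives a basis $e,e'$ with $|f(e)|\le2\rho$. Put

$$\varphi(s)=f(se+16e')=as^2+2bs+c .$$

Then $|a|\le2\rho$ and $b^2-ac=256\rho^2$, so $(as+b)^2=256\rho^2+a\varphi(s)$.

We have $156\rho^2\le256\rho^2+50\sigma a\rho\le356\rho^2$. Hence the equation $\varphi(s)=50\sigma\rho$ has a real solution $s_0$ (note that $b\neq0$ if $a=0$), and $|as_0+b|<19\rho$. By approximating square roots we find an odd integer $s$ with $|s-s_0|\le1.1$. Then

$$|\varphi(s)-\varphi(s_0)|\le 2\cdot19\rho\cdot1.1+2\rho\cdot1.21<45\rho .$$

The vector $v=se+16e'$ is primitive and satisfies $5\rho<\sigma f(v)<95\rho$. □

Repeated use of Lemma 3.1 makes all the pivots of an indefinite lattice comparable. No such statement holds for definite lattices.

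**Lemma 3.2** *Let $W$ be an indefinite lattice of rank $m$ and determinant $\pm\Delta$, where $\Delta>0$, and let $\sigma=\pm1$. A size-reduced regular basis of $W$ with*

$$\sigma\delta_1>0,\qquad|\delta_i|\le2^{20m^2}\Delta^{1/m}\quad(1\le i\le m)\tag{2}$$

*can be found in polynomial time.*

*Proof* Start from a size-reduced basis adapted to the chain of subspaces given by a rational orthogonal basis. This basis is regular. Call an index $k$ *active* if $\delta_k\delta_{k+1}<0$. An active index exists because $W$ is indefinite. Put

$$\xi_i=\log_2|\delta_i|-\tfrac1m\log_2\Delta,\qquad\Phi=\sum_i\xi_i^2,$$

and note that $\sum_i\xi_i=0$.

A *move* at an active index $k$ is defined as follows. Project $\mathbb Zz_k+\mathbb Zz_{k+1}$ orthogonally to $z_1,\dots,z_{k-1}$ and apply Lemma 3.1 to the resulting form, whose determinant is $\delta_k\delta_{k+1}$. Replace $z_k,z_{k+1}$ by a basis of the same group that begins with the vector found, and size-reduce.

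Only $\delta_k$ and $\delta_{k+1}$ change, and their product is preserved. The order of their signs is ours to choose, so we can make a chosen neighbour of $k$ active. If $\bar\xi$ is the mean of the old $\xi_k,\xi_{k+1}$, the new values are $\bar\xi\pm\varepsilon$ with $0\le\varepsilon\le7$. Call the old value of $\gamma=|\xi_k-\xi_{k+1}|$ the *gap* of the move. The move changes $\Phi$ by

$$2\varepsilon^2-\gamma^2/2\le98-\gamma^2/2.$$

A *round* starts at an active index, makes moves at increasing indices until $m-1$ is active, and then makes moves at $m-1,m-2,\dots,1$. In the last move we choose $\sigma\delta_1>0$. A round has at most $2m$ moves. We stop after the first round at the end of which (2) holds.

Suppose that every gap in a round is less than $20m$. In the descending part, the move at $k+1$ leaves $|\xi_{k+1}-\xi_{k+2}|\le14$. The move at $k$ then changes $\xi_{k+1}$ by at most $10m+7$, and neither value changes again in that round. Thus consecutive final values differ by at most $10m+21$. As their sum is zero, $|\xi_i|\le(m-1)(10m+21)\le20m^2$, and we stop.

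Every round except the last therefore contains a gap of at least $20m$, and so lowers $\Phi$ by at least $200m^2-196m\ge1$. The initial value $\Phi_0$ is polynomial in the input size, so the number of moves is polynomial. Moreover $\Phi\le\Phi_0+196m$ throughout, so all the size-reduced Gram matrices have polynomial size. Each move is thus a unimodular matrix of polynomial size, computed in polynomial time, and the product of these matrices also has polynomial size. □

We now construct a tridiagonal basis in which the signs of the pivots, and of all but one of the diagonal entries, are prescribed.

**Theorem 3.3** *Let $L$ be a lattice of rank $r$ with $p\ge1$ positive and $q\ge1$ negative eigenvalues. Let $\sigma_1,\dots,\sigma_r$ consist of $p$ signs $+1$ and $q$ signs $-1$, with $\sigma_{r-1}\ne\sigma_r$. In polynomial time one can find a regular basis $b_1,\dots,b_r$ with a tridiagonal Gram matrix and pivots $d_1,\dots,d_r$ such that*

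$$\sigma_kd_k>0\quad(k\le r),\qquad\sigma_kQ(b_k)>0\quad(k\le r-1).$$

*Proof* Let $G$ be the given Gram matrix and $D=|\det G|$. When $b_1,\dots,b_k$ have been chosen, write

$$K_k=\mathbb Zb_1+\dots+\mathbb Zb_k,\qquad W_k=\{z\in L:\langle z,K_k\rangle=0\},\qquad E_k=d_1\cdots d_k .$$

Thus $K_0=0$, $W_0=L$ and $E_0=1$. Let $w_k$ be the Gram–Schmidt vector of $b_k$. For $1\le k\le r-1$ we shall ensure that

- (a) $K_k$ is primitive of rank $k$, and $\sigma_kd_k\ge2D$;
- (b) $L=K_k+W_{k-1}$;
- (c) if $k\ge2$, then $b_k\in W_{k-2}$ and $\langle b_{k-1},b_k\rangle=\beta_{k-1}$.

Here $\beta_j$ denotes the positive generator of the ideal $\langle b_j,W_{j-1}\rangle$, which is nonzero because $d_j\ne0$.

*The inductive step.* Let $0\le k\le r-2$ and $m=r-k$. If $k=0$, put $v=0$. Otherwise choose $v\in W_{k-1}$ with $\langle b_k,v\rangle=\beta_k$, so that $W_{k-1}=\mathbb Zv+W_k$. In both cases

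$$L=K_k+\mathbb Zv+W_k.\tag{3}$$

By Sylvester's law of inertia, $W_k$ has the signs $\sigma_{k+1},\dots,\sigma_r$ and is therefore indefinite. Apply Lemma 3.2 with $\sigma=\sigma_{k+1}$ to obtain a basis $z_1,\dots,z_m$ of $W_k$ with pivots $\delta_i$. Put $M=\lceil\max_i|\delta_i|\rceil$. Add integer multiples of $z_m,\dots,z_1$ to $v$, in this order, so that its orthogonal projection onto the span of $W_k$ is

$$\sum_{i=1}^m\theta_iz_i^*,\qquad0<\theta_i\le1.$$

The vector $z=\delta_1z_2-\langle z_1,z_2\rangle z_1=\delta_1z_2^*$ belongs to $W_k$ and is orthogonal to $z_1$. Consequently

$$R=|\langle v,z\rangle|=|\theta_2\delta_1\delta_2|$$

is an integer with $1\le R\le M^2$. The image of $v$ in the free group $L/K_k$ is nonzero. Let $h$ be the greatest common divisor of its coordinates, and let

$$s_0=R/\gcd(R,h^{\lceil\log_2R\rceil}),$$

which is the largest divisor of $R$ coprime to $h$. Let $s$ be the smallest integer with $s\ge mM+2D$ and $s\equiv s_0\pmod R$. We define

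$$b_{k+1}=v+sz_1.\tag{4}$$

Properties (b) and (c) for $k+1$ follow from (3) and the choice of $v$. Further,

$$d_{k+1}=(s+\theta_1)^2\delta_1+\sum_{i\ge2}\theta_i^2\delta_i.\tag{5}$$

Since $\sigma_{k+1}\delta_1$ is a positive integer, $\sigma_{k+1}d_{k+1}\ge s^2-mM\ge2D$.

To complete (a), we show that $b_{k+1}$ is nonzero in $F=L/(K_k+\ell L)$ for every prime $\ell$. There are three cases.

1. If $\ell\nmid R$, then $\langle b_{k+1},z\rangle=\pm R$ is not divisible by $\ell$, whereas $\langle K_k+\ell L,z\rangle\subseteq\ell\mathbb Z$.
2. If $\ell\mid R$ and $\ell\nmid h$, then $\ell\mid s$, so $b_{k+1}=v\ne0$ in $F$.
3. If $\ell\mid R$ and $\ell\mid h$, then $\ell\nmid s$ and $v=0$ in $F$. By (3), $z_1,\dots,z_m$ span the $m$-dimensional $\mathbb F_\ell$-space $F$, so they form a basis of it. Hence $b_{k+1}=sz_1\ne0$ in $F$.

*The last vector.* By (a) and (b) with $k=r-1$, some $b_r\in W_{r-2}$ generates $L/K_{r-1}\cong\mathbb Z$. Then $b_1,\dots,b_r$ is a basis of $L$. Its Gram matrix is tridiagonal because $b_k\in W_{k-2}$ for all $k\geq2$. The sign of $d_r$ is $\sigma_r$ by the law of inertia.

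*The diagonal.* We claim that $\beta_k$ divides $D$. Since $W_{k-1}$ is primitive, the integer valued linear map $\langle b_k,\cdot\rangle/\beta_k$ on $W_{k-1}$ extends to $L$. Since $DG^{-1}$ is integral, the extension equals $\langle y,\cdot\rangle/D$ for some $y\in L$. Then $Db_k-\beta_ky$ is orthogonal to $W_{k-1}$ and therefore lies in the primitive sublattice $K_{k-1}$. As $b_k$ is primitive in $L/K_{k-1}$, the claim follows.

For $1\le k\le r-2$, property (c) gives $b_{k+1}=w_{k+1}+(\beta_k/d_k)w_k$. Hence

$$Q(b_{k+1})=d_{k+1}+\beta_k^2/d_k,\qquad|\beta_k^2/d_k|\le D/2<|d_{k+1}|.$$

Together with $Q(b_1)=d_1$, this gives the required signs.

*The running time.* The group $K_k\oplus W_k$ is the kernel of the natural map from $L$ to $K_k^\vee/K_k$, where $K_k^\vee$ is the dual lattice. Its index $I$ in $L$ is therefore at most $|E_k|$. From $|E_k|\,|\det W_k|=DI^2$ we get $|\det W_k|\le D|E_k|$, and (2) gives

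$$M\le2^{20m^2+1}(D|E_k|)^{1/m}.$$

Also $s+1\le(m+2D+1)M^2$, so (5) gives $|d_{k+1}|\le2(m+2D+1)^2M^5$. It follows that

$$\log|E_{k+1}|\le\Big(1+\frac5{r-k}\Big)\log|E_k|+O(r^2+\log D).$$

Since $\prod_{m=2}^r(1+5/m)\le r^5$, we obtain $\log|E_k|=O(r^6(r^2+\log D))$ for all $k$. Thus $\log M$ and $\log s$ are bounded by one polynomial for all steps.

The Gram matrix of $z_1,\dots,z_m$ and the integers $\langle b_{k+1},z_i\rangle$ are bounded in absolute value by $(s+m)M$. In the next step, the reduced basis of $W_{k+1}$ and the new vector $v$ are computed from these data alone, in coordinates with respect to $z_1,\dots,z_m$. These coordinates therefore have size bounded by a fixed polynomial. The original coordinates are products of at most $r$ such matrices, and so have polynomial size. Finally, $h$ and $b_r$ are obtained from the original coordinates by the Hermite normal form. □

## 4 Approach used when $H_{cc}$ is positive definite

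To obtain a positive diagonal, we divide the tridiagonal basis into $p$ blocks with one positive pivot each. The position of this pivot allows each block to be corrected without affecting the others.

**Theorem 4.1** *Let $H$ be rational, let $H_{cc}$ be positive definite, and let $\Lambda$ have $p\ge1$ positive and $q\ge1$ negative eigenvalues. Divide $\{1,\dots,r\}$, where $r=p+q$, into $p$ nonempty consecutive blocks, the last of which has at least two elements. In polynomial time one can find a unimodular $U$ with*

$$U^T\Lambda U=\begin{bmatrix}T&0\\0&0\end{bmatrix},\qquad T\in\mathbb Q^{r\times r},$$

*such that every diagonal entry of $T$ is positive, and $T_{ij}=0$ whenever $i$ and $j$ lie in different blocks and $|i-j|>1$.*

*In particular, $U$ can be chosen so that $T$ has at most $\tau(r,p)$ bilinear terms and bandwidth at most $\lceil r/p\rceil-1$.*

*Proof* Multiply $\Lambda$ by a positive integer to make it integral. Choose a basis of $\mathbb Z^{n_d}$ whose last $n_d-r$ vectors span $\ker\Lambda$. The first $r$ vectors span a lattice $L$ with $p$ positive and $q$ negative eigenvalues, and it suffices to change the basis of $L$.

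Mark one index in each block: the only index if the block is a singleton, and the second last index otherwise. Put $\sigma_k=+1$ at the marked indices and $\sigma_k=-1$ elsewhere. Then $\sigma_{r-1}=+1$ and $\sigma_r=-1$, so Theorem 3.3 applies. In the notation of its proof, $d_\kappa>0$ and $Q(b_\kappa)>0$ at every marked index $\kappa$.

We shall use the following observation. If $b,u\in L$ and $Q(u)>0$, then

$$Q(b+su)>0\quad\text{for}\quad s=2|\langle b,u\rangle|+|Q(b)|+1.\tag{6}$$

First consider the last index $\kappa+1$ of a block with at least two elements. By Cramer's rule, $u=E_{\kappa-1}w_\kappa$ belongs to $K_\kappa$, and $Q(u)=E_{\kappa-1}^2d_\kappa>0$. The vector $u$ is orthogonal to $b_j$ for $j<\kappa$. It is also orthogonal to $b_j$ for $j\ge\kappa+2$, because the Gram matrix is tridiagonal. Use (6) to add a multiple of $u$ to $b_{\kappa+1}$. This is a unimodular operation. It makes $Q(b_{\kappa+1})$ positive and preserves the tridiagonal form, the groups $K_k$ and the Gram–Schmidt vectors. We perform it in every such block.

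It remains to treat indices $j$ that precede the marked index $\kappa$ of their block. In this case both $\kappa-1$ and $\kappa+1$ belong to the block, so $b_\kappa$ is orthogonal to the span of all the other blocks. Use (6) to add a multiple of $b_\kappa$ to $b_j$. This makes $Q(b_j)$ positive and changes neither the span of a block nor any inner product between different blocks. The resulting basis has the stated properties, and all the multipliers have polynomial size.

Finally, take block sizes $n_1\le\dots\le n_p$ that differ by at most one. Then $n_p=\lceil r/p\rceil\ge2$. There are at most $t(r,p)$ edges inside the blocks and at most $p-1$ between them, and the bandwidth is at most $n_p-1$. □

The construction is summarised in Algorithm 1.

> **Algorithm 1** Selection of a sparse $U$
>
> i. Clear denominators, split off $\ker\Lambda$ and compute $p$ and $r$.
>
> ii. Form $p$ blocks of nearly equal, nondecreasing sizes. Mark their indices and define $\sigma_1,\dots,\sigma_r$ as in the proof of Theorem 4.1.
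>
> iii. For $k=0,\dots,r-2$, reduce $W_k$ by Lemma 3.2 and define $b_{k+1}$ by (4).
>
> iv. Complete the basis with a vector $b_r\in W_{r-2}$.
>
> v. In each block with at least two elements, apply (6) to $b_{\kappa+1}$ with $u=E_{\kappa-1}w_\kappa$.
>
> vi. In each block, apply (6) with $u=b_\kappa$ to every $b_j$ with $j<\kappa$.
>
> vii. Return the matrix whose columns are $b_1,\dots,b_r$ followed by the kernel basis.

Let $\hat y$ consist of the first $r$ entries of $y_d$. With $U$ from Algorithm 1, problem (1) becomes

$$\min\ \tfrac12\big(y_c^T\Theta_{cc}y_c+\hat y^TT\hat y\big)+g^TVy\quad\text{s.t.}\quad Vy\in P,\quad y\in\mathbb R^{n_c}\times\mathbb Z^{n_d}.$$

The only non-convex terms are at most $\tau(r,p)$ products of integer variables, to which the scheme of [2] applies. If $\Lambda$ is singular, the remaining $n_d-r$ integer variables appear linearly and need no treatment. Should positive diagonal entries be wanted for them too, as in [1], it suffices to add the first column of $U$ to each kernel column, although this creates further bilinear terms.

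## 5 Optimality results

### 5.1 Lower bounds

The following bounds hold even if integrality is ignored and zero diagonal entries are allowed.

**Theorem 5.1** *Let $\Lambda$ be real and symmetric, with rank $r$ and $p\ge1$ positive eigenvalues. Let $U$ be a real invertible matrix such that $U^T\Lambda U$ has a nonnegative diagonal. Then $U^T\Lambda U$ has at least $t(r,p)$ bilinear terms. Its bandwidth and the treewidth of its graph are both at least $\lceil r/p\rceil-1$.*

*Proof* A symmetric matrix of rank $r$ has a nonsingular principal submatrix of order $r$. Let $S$ be such a submatrix of $U^T\Lambda U$. The corresponding columns of $U$ span a complement of $\ker\Lambda$, so $S$ has $r-p$ negative eigenvalues.

A stable set in the graph of $S$ indexes a diagonal submatrix with nonnegative entries, and hence a subspace on which $S$ is positive semidefinite. Such a subspace has dimension at most $p$. By Turán's theorem [16], a graph on $r$ vertices with no stable set of size $p+1$ has at least $t(r,p)$ edges.

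If the treewidth is $\omega$, then the graph of $S$ can be coloured with $\omega+1$ colours. Each colour class is stable, so $r\le p(\omega+1)$. The bandwidth is at least the treewidth. □

Combining Theorems 4.1 and 5.1 gives the following.

**Corollary 5.2** *Let $\Lambda$ be rational and indefinite. Among all congruences giving a nonnegative diagonal, the one computed by Algorithm 1 has minimum bandwidth and minimum treewidth, and its number of bilinear terms exceeds the minimum by at most $p-1$. If $\Lambda$ is also nonsingular, then it is unimodularly congruent to a tridiagonal matrix with a positive diagonal if and only if $p\ge q$.*

### 5.2 The exact number of bilinear terms

For nonsingular $\Lambda$, let $N(\Lambda)$ be the least number of bilinear terms in $U^T\Lambda U$ over all unimodular $U$ giving a positive diagonal. We use the connected version of Turán's theorem due to Christophe et al. [17]; see also Bougard and Joret [18]. It states that a connected graph with $r$ vertices and stability number $\alpha$ has at least $\tau(r,\alpha)$ edges.

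**Theorem 5.3** *Let $\Lambda$ be rational, nonsingular and indefinite. Then*

$$N(\Lambda)=\min\sum_{j=1}^\nu\tau(r_j,p_j),$$

*where the minimum is over all $\Lambda$-orthogonal decompositions $\mathbb Z^r=L_1\oplus\dots\oplus L_\nu$, with $\nu\geq1$, in which $L_j$ has rank $r_j$ and $p_j\ge1$ positive eigenvalues.*

*Proof* Take any such decomposition. If $L_j$ is indefinite, Theorem 4.1 gives it a basis with a positive diagonal and at most $\tau(r_j,p_j)$ bilinear terms. If $L_j$ is positive definite, we use the classical tridiagonal form [9]: clear all but the first off-diagonal entry of the first row by a unimodular change of the other variables, and repeat on the remaining rows. This leaves at most $r_j-1=\tau(r_j,r_j)$ terms. Hence $N(\Lambda)$ is at most the stated minimum.

Conversely, take an optimal $U$. The connected components of the graph of $U^T\Lambda U$ give a decomposition of the stated kind. The $j$th component has stability number $\alpha_j\le p_j$, and so has at least $\tau(r_j,\alpha_j)$ edges. For $\alpha<r_j$ we have $t(r_j,\alpha+1)\le t(r_j,\alpha)-1$, as is seen by detaching a vertex from a largest clique. Therefore $\tau(r_j,\alpha_j)\ge\tau(r_j,p_j)$. □

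In particular, Algorithm 1 is exactly optimal whenever such a $\Lambda$ admits no nontrivial orthogonal decomposition. If instead $\Lambda$ is diagonal, we can divide the coordinates into $p$ nearly equal groups with one positive entry each, and $N(\Lambda)=t(r,p)$. The next result shows that the excess over $t(r,p)$ can be close to $p$ even when $r/p$ is large.

**Theorem 5.4** *Let $p$ be a positive multiple of $8$ and let $r=ap$, where $a$ is a positive integer with $a\equiv3\pmod8$. There is a nonsingular indefinite integer matrix $\Lambda$ of order $r$, with $p$ positive eigenvalues, such that*

$$N(\Lambda)=t(r,p)+7p/8.$$

*For $p=8$ this equals $\tau(r,p)$.*

*Proof* Let $\Lambda$ be the direct sum of $p$ copies of $\begin{bmatrix}0&1\\1&0\end{bmatrix}$ and $(a-2)p/8$ copies of the negative of the Gram matrix of the root lattice $\mathsf E_8$. It splits into $p/8$ summands with $p_j=8$ and $r_j=8a$. Theorem 5.3 then gives $N(\Lambda)\le t(r,p)+7p/8$.

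Now take any decomposition as in Theorem 5.3, and put $\epsilon_j=r_j-ap_j$, so that $\sum_j\epsilon_j=0$. For every integer $e$ with $a+e\geq0$,

$$\binom{a+e}2\ge\binom a2+\Big(a-\frac12\Big)e+\frac{|e|}2 .$$

Summing over the cliques that define the numbers $t(r_j,p_j)$ gives

$$\sum_j\tau(r_j,p_j)\ge t(r,p)+p-\nu+\frac12\sum_j|\epsilon_j|.\tag{7}$$

Each $L_j$ is even and unimodular, so its signature $2p_j-r_j$ is divisible by $8$ [19, Chap. V]. Since $a\equiv3\pmod8$, this means that $8$ divides $p_j+\epsilon_j$. The positive integer

$$p_j+4|\epsilon_j|-3\epsilon_j=(p_j+\epsilon_j)+4(|\epsilon_j|-\epsilon_j)$$

is therefore a multiple of $8$, and so is at least $8$. Summing over $j$ gives $p+4\sum_j|\epsilon_j|\ge8\nu$. The right-hand side of (7) is thus at least $t(r,p)+7p/8$. □

## 6 Conclusions

For rational MIQPs with a positive definite continuous block and an indefinite Schur complement, we have strengthened the positive diagonal theorem of [1] to a sparse form that is computable in polynomial time. Its bandwidth and treewidth are optimal on every instance. Its number of bilinear terms is at most the Turán number $t(r,p)$ plus $p-1$. The first term is always necessary, and the second cannot be replaced by $\lambda p$ for any $\lambda<7/8$.

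These results concern the structure of the transformed objective, and we make no claim about solution times. The entries of $U$ have polynomial bit length but may be large, which can widen the ranges of the variables and enlarge the reformulation of [2]. The trade-off between sparsity and these ranges, and the complexity of computing $N(\Lambda)$ exactly, remain to be studied.

## References

1. Newby, E., Ali, M.M.: Linear transformation based solution methods for non-convex mixed integer quadratic programs. Optim. Lett. **11**, 967–981 (2017)
2. Pörn, R., Harjunkoski, I., Westerlund, T.: Convexification of different classes of non-convex MINLP problems. Comput. Chem. Eng. **23**, 439–448 (1999)
3. Billionnet, A., Elloumi, S., Lambert, A.: Extending the QCR method to general mixed-integer programs. Math. Program. **131**, 381–401 (2012)
4. Newby, E., Ali, M.M.: A note on convex reformulation schemes for mixed integer quadratic programs. J. Optim. Theory Appl. **160**, 457–469 (2013)
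5. Del Pia, A.: An approximation algorithm for indefinite mixed integer quadratic programming. arXiv:2211.16442 (2022)
6. Del Pia, A.: Rational Jacobi rotations and the complexity of approximating mixed integer quadratic programming. arXiv:2607.29386 (2026)
7. Ari, C., Hildebrand, R.: Curvature batching for integer and mixed-integer quadratic programming. arXiv:2604.04851 (2026)
8. Chalk, J.H.H.: Small positive values of indefinite quadratic forms. Canad. Math. Bull. **6** (1963)
9. Newman, M.: Integral Matrices. Academic Press, New York (1972)
10. Lenstra, A.K., Lenstra, H.W., Lovász, L.: Factoring polynomials with rational coefficients. Math. Ann. **261**, 515–534 (1982)
11. Ivanyos, G., Szántó, Á.: Lattice basis reduction for indefinite forms and an application. Discrete Math. **153**, 177–188 (1996)
12. Simon, D.: Solving quadratic equations using reduced unimodular quadratic forms. Math. Comp. **74**, 1531–1543 (2005)
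13. Joux, A.: Indefiniteness makes lattice reduction easier. arXiv:2511.16151 (2025)
14. Blaney, H.: Indefinite quadratic forms in $n$ variables. J. Lond. Math. Soc. **23**, 153–160 (1948)
15. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
16. Turán, P.: Eine Extremalaufgabe aus der Graphentheorie. Mat. Fiz. Lapok **48**, 436–452 (1941)
17. Christophe, J., et al.: Linear inequalities among graph invariants: using GraPHedron to uncover optimal relationships. Networks **52**, 287–298 (2008)
18. Bougard, N., Joret, G.: Turán's theorem and $k$-connected graphs. J. Graph Theory **58**, 1–13 (2008)
19. Serre, J.-P.: A Course in Arithmetic. Springer, New York (1973)
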